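# The generic order of two variants of Newton's method for analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Traub's two-step method and the Newton–Secant method are known as cubic methods. We ask how much higher their order can be on a system $f(x)=c$ of $N$ analytic equations, if the gain must persist as $c$ varies. Order is meant in the sense of the one-step error equation, and the Newton–Secant method is taken with the integral divided difference. We prove that the two methods have the same order at a generic simple root, and that this order is at most $N+2$ unless both are locally exact in one step. If $f$ is analytic on the whole space, for instance polynomial, the bound is $\max\{3,N\}$. Every order from 3 up to these bounds occurs, and the systems of finite order above $\max\{3,N\}$ are classified locally. For holomorphic systems satisfying Kantorovich's conditions on a complex ball, we obtain a semilocal error estimate of the same order.

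*Keywords:* Nonlinear system; Newton's method; Order of convergence; Simple wave; Semilocal convergence

## 1. Introduction

Let $\mathbb K=\mathbb R$ or $\mathbb C$, let $D\subset\mathbb K^N$ be open and connected, and consider the system

$$f(x)=c,\tag{1.1}$$

where $f:D\to\mathbb K^N$ is analytic and $\det f'\not\equiv0$. These assumptions hold throughout. Put $D_0=\{x\in D:\det f'(x)\neq0\}$. The Newton step from $x_n\in D_0$ leads to

$$y_n=x_n-f'(x_n)^{-1}(f(x_n)-c).\tag{1.2}$$

Traub's two-step method (see [14]) continues with

$$x_{n+1}=y_n-f'(x_n)^{-1}(f(y_n)-c),\tag{1.3}$$

and the Newton–Secant method continues with

$$x_{n+1}=y_n-[x_n,y_n]^{-1}(f(y_n)-c),\qquad [x,y]=\int_0^1f'(x+\tau(y-x))\,d\tau.\tag{1.4}$$

For $N>1$ the choice of divided difference can affect the order of a method (see [9]). We use only the one in (1.4).

Zheng, Bai and Liu [15] proved cubic semilocal convergence of both methods for $N=1$. Sharp semilocal estimates for (1.3) in Banach spaces are due to Potra and Pták [13], and its cubic error equation for systems can be found in [8]. A method may be faster at a special root (see [6]), and Table 1 of [15] displays computed orders above four. A semilocal theorem, however, covers all nearby right-hand sides at once. This raises a question: *how high can the order of (1.3) or (1.4) be at all roots simultaneously?*

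Let $x^*\in D_0$, $c=f(x^*)$ and $x_n=x^*+e$. The *order at $x^*$* is the order of vanishing of $x_{n+1}-x^*$ as a function of $e$. It concerns one step from an arbitrary nearby point, so a sequence of iterates may converge faster. The *generic order* is the minimum of the orders at all $x^*\in D_0$.

The recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [3,4] bound the order of a method on its least favourable problem. Our question concerns the most favourable one, and we know of no earlier treatment of it.

For $x\in D_0$ and $u,v\in\mathbb K^N$, write

$$C_j(v)=f'(x)^{-1}f^{(j)}(x)v^j,\qquad L_vu=v\circ u=f'(x)^{-1}f''(x)(v,u),\tag{1.5}$$

and define

$$p=p(f)=\min\{k\geqslant3:\ v\circ C_{k-1}(v)\not\equiv0\text{ on }D_0\times\mathbb K^N\},\tag{1.6}$$

with $p=\infty$ if there is no such $k$. The function $\det f'\cdot f''(v,C_{k-1}(v))$ is analytic on $D\times\mathbb K^N$. Hence $p$ can be computed on any nonempty open subset of $D_0$.

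**Lemma 1.1.** *At a point where $v\circ(v\circ v)=0$ for all $v$, we have $L_{v\circ v}=-2L_v^2$ and $L_v^3=0$. If $p\geqslant4$, then $\det f'$ is constant, and so $D_0=D$.*

**Proof.** The two identities are standard for Jacobi–Jordan algebras (see [2]). Differentiating the hypothesis in $v$ gives the first. Its polarization is $L_{v\circ w}=-L_vL_w-L_wL_v$, and $w=v\circ v$ gives $0=4L_v^3$. If $p\geqslant4$, this holds on the dense set $D_0$. There the derivative of $\det f'$ along $v$ is $\det f'\cdot\operatorname{tr}L_v=0$. □

In Section 2 we show that $p$ is the generic order of both methods, and that $p\leqslant N+2$ or $p=\infty$. In Section 3 we show that this is sharp, classify locally the systems with $\max\{3,N\}<p<\infty$, and prove that none of them is analytic on all of $\mathbb K^N$. Section 4 gives a Kantorovich-type theorem of order $p$ for holomorphic systems.

## 2. Generic order of (1.3) and (1.4)

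For $i\geqslant1$ and $j\geqslant2$, let

$$P_{i,j}=P_{i,j}(x,v)=f^{(i+1)}(x)\big(v^i,C_j(v)\big).$$

This is homogeneous of degree $i+j$ in $v$, and $P_{1,j}=f'(x)(v\circ C_j(v))$.

**Lemma 2.1.** *We have $P_{i,j}=0$ for $i+j<p$. If $p<\infty$, then*

$$P_{i,p-i}=(-1)^{i-1}P_{1,p-1},\qquad 1\leqslant i\leqslant p-2.\tag{2.1}$$

**Proof.** Let $\partial$ denote differentiation with respect to $x$ in the direction $v$. Then $\partial C_j(v)=C_{j+1}(v)-v\circ C_j(v)$, and the last term vanishes for $j\leqslant p-2$. Hence

$$\partial P_{i,j}=P_{i+1,j}+P_{i,j+1},\qquad j\leqslant p-2.\tag{2.2}$$

We show by induction that $P_{i,k-i}=(-1)^{i-1}P_{1,k-1}$ for the integers $3\leqslant k\leqslant p$. This is trivial for $k=3$. If it holds for some $k<p$, then all $P_{i,j}$ with $i+j=k$ vanish identically by (1.6). Then (2.2) gives $P_{i+1,j}=-P_{i,j+1}$ for $i+j=k$, which is the assertion for $k+1$. □

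**Lemma 2.2.** *If $p<\infty$ and $P_{1,p-1}(x,v)\neq0$, then $C_2(v),\dots,C_{p-1}(v)$ are linearly independent.*

**Proof.** Suppose that $\sum_{j=2}^k\lambda_jC_j(v)=0$ with $k\leqslant p-1$ and $\lambda_k\neq0$. Apply the linear map $f^{(p-k+1)}(x)(v^{p-k},\cdot)$. By Lemma 2.1 the terms with $j<k$ vanish, and the last term is $\pm\lambda_kP_{1,p-1}\neq0$. This is a contradiction. □

Now fix $x\in D_0$ and put

$$H(d)=f'(x)^{-1}\big(f(x+d)-f(x)\big)-d=\sum_{j\geqslant2}\frac{C_j(d)}{j!}.$$

For $p<\infty$, put also

$$W(d)=d\circ C_{p-1}(d),\qquad \pi(\tau)=\sum_{i=1}^{p-2}\frac{(-1)^{i-1}\tau^i}{i!\,(p-i)!}.$$

**Lemma 2.3.** *If $p<\infty$, then, uniformly for $0\leqslant\tau\leqslant1$ and locally uniformly in $x$,*

$$H'(\tau d)H(d)=\pi(\tau)W(d)+O(\|d\|^{p+1}),\tag{2.3}$$

$$H(d-H(d))-H(d)=-\pi(1)W(d)+O(\|d\|^{p+1}).\tag{2.4}$$

*If $p=\infty$, both left-hand sides vanish for small $d$.*

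**Proof.** Multiplying the Taylor series gives

$$H'(\tau d)H(d)=f'(x)^{-1}\sum_{i\geqslant1,\ j\geqslant2}\frac{\tau^i}{i!\,j!}P_{i,j}(x,d),$$

so the assertions about (2.3) follow from Lemma 2.1.

For (2.4) we adapt an argument of Gordan and Noether on quasi-translations (see [7] and [1, Lemma 1.2]). Let $Q(d)=H'(d)H(d)$ and $G(d,s)=H(d-sH(d))-H(d)$. The chain rule gives

$$\partial_sG=-Q-sH'(d-sH)Q-(\partial_dG)H,\qquad G(d,0)=0.$$

Let $G_k$ be the part of $G$ that is homogeneous of degree $k$ in $d$. Since $H=O(\|d\|^2)$, the part of degree $k$ of $(\partial_dG)H$ involves only the $G_l$ with $l<k$. By (2.3), $Q$ has no terms of degree below $p$, and $H'(d-sH)Q$ has none below $p+1$. By induction, $G_k=0$ for $k<p$. If $p<\infty$, we also get $G_p=-s\pi(1)W(d)$. Now take $s=1$.

The remainders are locally uniform because all the functions are jointly analytic in $x$ and $d$. □

**Theorem 2.1.** *Both (1.3) and (1.4) have generic order $p$, and one of the following holds.*

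(a) *$3\leqslant p\leqslant N+2$. With $e=x_n-x^*$, locally uniformly in $x^*\in D_0$,*

$$x_{n+1}-x^*=\gamma\,f'(x^*)^{-1}f''(x^*)\big(e,\ f'(x^*)^{-1}f^{(p-1)}(x^*)e^{p-1}\big)+O(\|e\|^{p+1}).\tag{2.5}$$

*For even $p$, $\gamma=(p-2)/p!$ for both methods. For odd $p$, $\gamma=1/(p-1)!$ for (1.3) and $\gamma=p(p-1)/(p+1)!$ for (1.4). The order at $x^*$ is exactly $p$ outside a proper analytic subset.*

(b) *$p=\infty$. For every $x^*\in D_0$, both methods give $x_1=x^*$ for all $x_0$ near $x^*$. If moreover $D=\mathbb K^N$, then $f$ is bijective, and (1.3) gives $x_1=f^{-1}(c)$ for every $x_0$ and every $c$.*

**Proof.** If $p<\infty$, Lemma 2.2 provides $p-2$ independent vectors in $\mathbb K^N$. So $p\leqslant N+2$.

Take $x=x_n$ and $d=y_n-x_n=-e+O(\|e\|^2)$. Then $f'(x)^{-1}(f(y_n)-c)=H(d)$. Thus (1.3) produces $z=x+d-H(d)$, and

$$z-x^*=[x^*,z]^{-1}(f(z)-c)=\big(I+O(\|e\|)\big)\big(H(d-H(d))-H(d)\big).\tag{2.6}$$

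Next, $f'(x)^{-1}[x_n,y_n]=I+M$, where $M=\int_0^1H'(\tau d)\,d\tau$. Thus (1.4) produces

$$x+d-(I+M)^{-1}H(d)=z+(I+M)^{-1}MH(d).\tag{2.7}$$

Let $p<\infty$. Lemma 2.3 gives (2.5) with $\gamma=-(-1)^p\pi(1)$ for (1.3), and with $\gamma=(-1)^p\big(\int_0^1\pi\,d\tau-\pi(1)\big)$ for (1.4). Expanding $(1-1)^p$ and $(1-1)^{p+1}$, we find

$$\pi(1)=\frac{1-(-1)^p(p-1)}{p!},\qquad \int_0^1\pi(\tau)\,d\tau=\frac{p\,(1-(-1)^p)}{(p+1)!}.$$

This yields the stated values of $\gamma$, and none of them is zero. So the order at $x^*$ exceeds $p$ exactly when $P_{1,p-1}(x^*,\cdot)=0$. This proves (a).

Let $p=\infty$. By (2.6), (2.7) and Lemma 2.3, both methods produce $x^*$. If $D=\mathbb K^N$, Lemma 1.1 shows that the iteration function $\Phi(x,c)$ of (1.3) is analytic on $\mathbb K^{2N}$. The identities $\Phi(x,f(w))=w$ and $f(\Phi(x,c))=c$ hold on open sets, and hence everywhere. □

For quadratic systems, a single root decides between the two cases.

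**Corollary 2.1.** *Let $f:\mathbb K^N\to\mathbb K^N$ be a polynomial map of degree two. If (1.3) or (1.4) has order greater than three at one point $x^*\in D_0$, then (1.3) solves (1.1) in one step for every $x_0$ and every $c$.*

**Proof.** Take the product $\circ$ at $x^*$. By Theorem 2.1 and (1.6), it satisfies $v\circ(v\circ v)=0$. We have $f'(x^*+a)=f'(x^*)(I+L_a)$. By Lemma 1.1,

$$(I+L_a)^{-1}=I-L_a+L_a^2=I+L_w,\qquad w=-a-\tfrac12a\circ a.$$

Therefore

$$f'(x^*)^{-1}P_{1,2}(x^*+a,v)=L_v(I+L_w)(v\circ v)=L_vL_{v\circ v}w=-2L_v^3w=0.$$

Since $C_j=0$ for $j\geqslant3$, it follows that $p=\infty$. □

## 3. Systems of highest order for (1.3) and (1.4)

We call $f$ a *simple wave* near a point of $D_0$ if $f'(x)=A(\theta(x))$ there. Here $\theta$ is a scalar analytic function with $\theta'\neq0$, and $A$ is an analytic curve of invertible matrices with $A'\neq0$.

In this case $f''(x)(u,w)=(\theta'(x)u)A'(\theta(x))w$. Since this is symmetric in $u$ and $w$, the matrix $A'(\theta(x))$ has kernel $\ker\theta'(x)$. So there are locally a nonzero analytic column $b(t)$ and a nonzero analytic row $\ell(t)$ such that

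$$A'=b\,\ell=b\,m\,A,\qquad m=\ell A^{-1}.\tag{3.1}$$

The level set $\theta=t$ has the constant tangent space $\ker\ell(t)$, so it is locally a hyperplane.

**Lemma 3.1.** *For a simple wave, $p=k+3$, where $k\geqslant0$ is the least integer with $m\,b^{(k)}\not\equiv0$. If there is no such integer, then $p=\infty$. Every pair of curves $b$, $m$, analytic and nonzero at $t=0$, comes from a simple wave.*

**Proof.** We have $f''(x)v^2=(\theta'v)(\ell v)\,b$, with $b$ and $\ell$ evaluated at $\theta(x)$. Repeated differentiation along $v$ gives

$$f^{(j)}(x)v^j\equiv(\theta'v)^{j-1}(\ell v)\,b^{(j-2)}\pmod{b,\dots,b^{(j-3)}}.$$

Also $P_{1,j}=(\theta'v)\,b\,m\,f^{(j)}(x)v^j$. Hence $P_{1,j}=0$ for $j<k+2$, while

$$P_{1,k+2}=(\theta'v)^{k+2}(\ell v)(m\,b^{(k)})\,b\not\equiv0.$$

This determines $p$.

Given $b$ and $m$, solve $A'=bmA$ with $A(0)=I$, and put $\ell=mA$. By the implicit function theorem, the equation $\theta=\ell(\theta)x$ defines $\theta(x)$ near $x=0$, with $\theta(0)=0$ and $\theta'(0)=m(0)\neq0$. Let

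$$f(x)=A(\theta(x))\,x-\int_0^{\theta(x)}t\,b(t)\,dt.\tag{3.2}$$

Then $f'(x)=A(\theta)+b(\theta)(\ell(\theta)x-\theta)\theta'=A(\theta)$. □

We next show that the highest orders come only from simple waves. Let $p\geqslant4$. At a point $x\in D$, put

$$Z=\{u:L_u=0\},\qquad r=\operatorname{codim}Z,\qquad \rho=\max_v\operatorname{rank}L_v,$$

$$V_1=0,\qquad V_j=\operatorname{span}\{C_i(v):2\leqslant i\leqslant j,\ v\in\mathbb K^N\}.$$

Since $Z\subset\ker L_v$ and $\operatorname{im}L_v\subset V_2$, we have $\rho\leqslant r$ and $\rho\leqslant\dim V_2$.

Let $\mathcal Q_2$ be the space of quadratic forms $v\mapsto\xi(v\circ v)$, where $\xi$ is a linear form. Its dimension is $\dim V_2$. Let $\mathcal Q_j$ be the space of forms of degree $j$ all of whose partial derivatives of order $j-2$ belong to $\mathcal Q_2$.

**Lemma 3.2.** *If $1\leqslant\rho\leqslant2$ and $\rho<r$, then $V_2\subset Z$, and $\dim\mathcal Q_j\leqslant\rho-1$ for all $j\geqslant3$.*

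**Proof.** We first show that $\dim V_2=\rho$. The vectors $v$ with $\operatorname{rank}L_v=\rho$ and $v\circ v\neq0$ form a dense open set. For such a $v$ and any $w$, we have $L_w(\ker L_v)\subset\operatorname{im}L_v$. Otherwise $L_v+sL_w$ would have rank greater than $\rho$ for small $s\neq0$; this is the argument of Flanders [5]. Also $L_wv\in\operatorname{im}L_v$.

Consequently, if $\xi$ annihilates $\operatorname{im}L_v$, the kernel of the bilinear form $\xi(u\circ w)$ contains $\ker L_v+\mathbb Kv$, which has codimension $\rho-1$. If $\rho=1$, these forms vanish, and $\dim V_2=1$. If $\rho=2$, the corresponding quadratic forms are multiples of $\lambda_v^2$, where $\lambda_v$ is a nonzero linear form with $\lambda_v(v)=0$. So $\dim\mathcal Q_2\leqslant3$.

Suppose that $\dim\mathcal Q_2=3$. Then $\lambda_v^2\in\mathcal Q_2$ for each such $v$. Choosing each new $v$ outside the kernels of the earlier forms, we obtain pairwise nonproportional forms $\lambda_1,\lambda_2,\lambda_3$. Their squares are independent, and hence are a basis of $\mathcal Q_2$. Thus

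$$u\circ w=\sum_{i=1}^3\lambda_i(u)\lambda_i(w)\,a_i$$

with independent vectors $a_i$. Since $r\geqslant3$, the $\lambda_i$ are independent too. This gives $\rho=3$, a contradiction. Hence $\dim V_2=\rho$.

By Lemma 1.1, the restrictions of the $L_w$ to $V_2$ form a linear space of nilpotent maps. If $\rho=1$, they vanish. A linear space of nilpotent $2\times2$ matrices has dimension at most one. So for $\rho=2$ we have $L_w|_{V_2}=\mu(w)T$, with $T\neq0$ and $\mu$ linear. Now $0=w\circ(w\circ w)=\mu(w)T(w\circ w)$. Since the squares span $V_2$, we have $T(w\circ w)\not\equiv0$, and so $\mu=0$. In both cases $V_2\subset Z$.

Finally, let $0\neq g\in\mathcal Q_3$, and let $s\geqslant1$ be the rank of the linear map $w\mapsto\partial_wg\in\mathcal Q_2$. Then $g$ is a polynomial in $s$ linear forms. If $s=\rho$, the derivatives of $g$ fill $\mathcal Q_2$, so $r\leqslant\rho$, contrary to the assumption. Hence $s\leqslant\rho-1$.

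For $\rho=1$ it follows that $\mathcal Q_3=0$, and therefore $\mathcal Q_j=0$ for all $j\geqslant3$. For $\rho=2$, every element of $\mathcal Q_3$ is the cube of a linear form. A sum of two nonproportional cubes has $s=2$, so $\mathcal Q_3\subset\mathbb K\lambda^3$ for a single linear form $\lambda$. If $g\in\mathcal Q_j$, its derivatives of order $j-3$ lie in $\mathbb K\lambda^3$. Hence $\partial_wg=0$ for $w\in\ker\lambda$, and $g\in\mathbb K\lambda^j$. □

The next lemma is Cartan's prolongation property of fundamental forms (see [10]), applied to the graph of $f$. We include the proof.

**Lemma 3.3.** *Let $j\geqslant3$, and let the dimensions of $V_2,\dots,V_j$ be constant near $x$. Then*

(a) $\dim V_j-\dim V_{j-1}\leqslant\dim\mathcal Q_j$;

(b) *if $V_j=V_{j-1}$, then $V_{j+1}=V_j$.*

**Proof.** Put $E_k=f'V_k$. Let $k\geqslant3$, and let $\xi$ be an analytic field of linear forms annihilating $E_{k-1}$ near $x$. Differentiate the identities $\xi f^{(i)}=0$, $2\leqslant i\leqslant k-1$, along $w$. We find that $\partial_w\xi$ annihilates $E_{k-2}$, and that

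$$\xi f^{(k)}(w,\cdot)=-(\partial_w\xi)f^{(k-1)}.\tag{3.3}$$

By induction on $k$, starting from the definition of $\mathcal Q_2$, the form $v\mapsto\xi f^{(k)}v^k$ belongs to $\mathcal Q_k$.

Since the dimensions are constant, every linear form annihilating $E_{j-1}(x)$ extends to such a field. We obtain a linear map $E_{j-1}(x)^\perp\to\mathcal Q_j$ with kernel $E_j(x)^\perp$. This proves (a).

For (b), let the field $\xi$ annihilate $E_j$. Then $\partial_w\xi$ annihilates $E_{j-1}=E_j$, and (3.3) with $k=j+1$ gives $\xi f^{(j+1)}=0$. □

**Theorem 3.1.** *For every $N\geqslant1$, each of the values $p=3,\dots,N+2$ is attained by an analytic map on a ball of $\mathbb K^N$. If $\max\{3,N\}<p<\infty$, then $f$ is a simple wave near every point where $f''\neq0$, and its curves in (3.1) satisfy*

$$mb=mb'=\dots=mb^{(p-4)}=0,\qquad mb^{(p-3)}\not\equiv0.\tag{3.4}$$

*Conversely, every simple wave satisfying (3.4) has generic order $p$.*

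**Proof.** For $0\leqslant k\leqslant N-1$, define curves with $k+1$ components by

$$b(t)=(1,t,\dots,t^k)^T,\qquad m(s)b(t)=(t-s)^k.\tag{3.5}$$

Then $mb^{(i)}=0$ for $i<k$, and $mb^{(k)}=k!$. After adding zero components, Lemma 3.1 gives a map in dimension $N$ with $p=k+3$. The same lemma gives the last assertion.

Now let $p$ be finite with $p\geqslant4$ and $p\geqslant N+1$. Take $x$ in the dense open set where $P_{1,p-1}(x,\cdot)\neq0$ and the dimensions of $V_2,\dots,V_{p-1}$ are locally constant. For a dense set of $v$, Lemma 2.2 shows that $C_2(v),\dots,C_{p-2}(v)$ are $p-3\geqslant N-2$ independent vectors. They lie in $\ker L_v$ by (1.6). Hence $1\leqslant\rho\leqslant2$.

Suppose that $r\geqslant2$. We claim that

$$V_{p-2}\subset Z.\tag{3.6}$$

If $\rho=r$, then $\ker L_v=Z$ for a dense set of $v$, and (3.6) follows by continuity. If $\rho<r$, Lemma 3.2 gives $V_2\subset Z$. Assume that $V_{j-1}\subset Z$ with $3\leqslant j\leqslant p-2$. By Lemmas 3.2 and 3.3(a), we can write $C_j(v)\equiv g(v)w$ modulo $V_{j-1}$, with a scalar form $g$ and a fixed vector $w$. Then

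$$0=v\circ C_j(v)=g(v)\,(v\circ w)\quad\text{for all }v.$$

So $g=0$ or $w\in Z$, and in either case $V_j\subset Z$. This proves (3.6).

On the other hand, $V_{p-1}\not\subset Z$, because $P_{1,p-1}(x,\cdot)\neq0$. By Lemma 3.3(b), all the inclusions $V_2\subset V_3\subset\dots\subset V_{p-1}$ are therefore strict. In particular $\mathcal Q_3\neq0$ by Lemma 3.3(a), so Lemma 3.2 excludes $\rho=1$. Thus $\dim V_2\geqslant2$, and

$$N-2\geqslant\dim Z\geqslant\dim V_{p-2}\geqslant2+(p-4)=p-2.$$

This contradicts $p\geqslant N+1$.

So $r\leqslant1$ on a dense set, and hence on all of $D$. But $r$ is the rank of the derivative of the map $x\mapsto f'(x)$. Near a point where $f''\neq0$, the constant rank theorem gives $f'=A(\theta)$ with $\theta'\neq0$ and $A'\neq0$. Lemma 3.1 now gives (3.4). □

For $N\geqslant2$, the maximal order $N+2$ thus occurs exactly when $f$ is a simple wave whose curve $b$ spans $\mathbb K^N$ and has $\ker m(t)$ as its osculating hyperplane. In other words, $b$ and $m$ are projectively dual curves.

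**Theorem 3.2.** *If $D=\mathbb K^N$, then $p\leqslant\max\{3,N\}$ or $p=\infty$. Each of the values $3,\dots,\max\{3,N\}$ and $\infty$ is attained by a polynomial map.*

**Proof.** Suppose that $\max\{3,N\}<p<\infty$. By Theorem 3.1, $f$ is a simple wave near some point, and we may assume that $A$ is injective. We argue as in the cylinder theorem of Hartman and Nirenberg [11].

The equality $f'=A(t)$ holds on an open piece of a hyperplane with direction $\ker\ell(t)$. By analyticity it holds on the whole hyperplane. The hyperplanes for different $t$ are therefore disjoint, and hence parallel. After rescaling $b$, we may take $\ell$ constant. Since $mb=0$ by (3.4),

$$m'=-\ell A^{-1}A'A^{-1}=-(mb)\,m=0.$$

Then $mb^{(k)}=(mb)^{(k)}=0$ for all $k$, which contradicts (3.4).

An invertible affine map has $p=\infty$. By Lemma 1.1, a polynomial map with nonconstant Jacobian determinant has $p=3$. For $1\leqslant k\leqslant N-3$, take $b$ and $m$ from (3.5), and choose polynomial curves with $\varphi''=b$ and $\psi'=m$. On $\mathbb K\times\mathbb K^{k+1}\times\mathbb K$, let

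$$f(t,u,w)=\big(t,\ u+\varphi(t),\ w+\psi(t)u\big).\tag{3.7}$$

If $v$ has first component $\tau$, then for $j\geqslant2$

$$C_j(v)=\big(0,\ \tau^jb^{(j-2)}(t),\ *\big),\qquad P_{1,j}=\big(0,\ 0,\ \tau^{j+1}m(t)b^{(j-2)}(t)\big).$$

So $p=k+3$ in dimension $k+3$. Taking the product with an identity map raises the dimension to $N$ and does not change $p$. □

## 4. Semilocal convergence of order $p$ of (1.3) and (1.4)

In this section $\mathbb K=\mathbb C$, and $\mathbb C^N$ carries any norm. Let $K$, $\beta$ and $\eta$ be positive, and put $R=1/(K\beta)$. Assume that $D$ contains the open ball $S(x_0,R)$, that

$$\|f'(x_0)^{-1}\|\leqslant\beta,\qquad \|f(x_0)-c\|\leqslant\frac\eta\beta,\tag{4.1}$$

and that

$$\|f'(x)-f'(y)\|\leqslant K\|x-y\|,\qquad x,y\in S(x_0,R).\tag{4.2}$$

Put $\kappa=3/8$ for (1.3) and $\kappa=1/3$ for (1.4), and let $u_n=\kappa^nR$. The following lemma is the usual majorant estimate (compare [13,15]) for the majorant $\frac K2(R-t)^2$.

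**Lemma 4.1.** *If (4.1) and (4.2) hold and $K\beta\eta\leqslant\frac12$, then the iterates are defined, and*

$$\|x_n-x_0\|\leqslant R-u_n,\qquad \|f(x_n)-c\|\leqslant\tfrac K2u_n^2,\qquad \|x_{n+1}-x_n\|\leqslant u_n-u_{n+1}.$$

**Proof.** The first two inequalities hold for $n=0$. Assume them for $n$, and write $u=u_n$. By the Banach lemma, $\|B-f'(x_0)\|\leqslant K(R-s)$ with $s>0$ implies $\|B^{-1}\|\leqslant1/(Ks)$. Hence $\|y_n-x_n\|\leqslant u/2$, and Taylor's formula gives $\|f(y_n)-c\|\leqslant Ku^2/8$.

Let $B$ be the matrix inverted in the second step.

- For (1.3), $\|B^{-1}\|\leqslant1/(Ku)$ and $\|f'(y_n)-B\|\leqslant Ku/2$. So $\|x_{n+1}-y_n\|\leqslant u/8$.
- For (1.4), $\|B^{-1}\|\leqslant4/(3Ku)$ and $\|f'(y_n)-B\|\leqslant Ku/4$. So $\|x_{n+1}-y_n\|\leqslant u/6$.

In both cases $\|x_{n+1}-x_n\|\leqslant(1-\kappa)u$. Finally, $f(x_{n+1})-c=([y_n,x_{n+1}]-B)(x_{n+1}-y_n)$. The norm of this vector is at most $K(\frac u2+\frac u{16})\frac u8$ for (1.3), and at most $K(\frac u4+\frac u{12})\frac u6$ for (1.4). Each bound equals $\frac K2(\kappa u)^2$. □

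**Theorem 4.1.** *Let $f$ be holomorphic with $p=p(f)<\infty$. If (4.1) and (4.2) hold and $\alpha=K\beta\eta<\frac12$, then the iterates of (1.3) and of (1.4) stay in $S(x_0,R)$ and converge to the only root $x^*$ of (1.1) in this ball. Moreover,*

$$\|x_n-x^*\|\leqslant\frac{\kappa^n}{K\beta}\,(2\alpha)^{p^n},\qquad n=0,1,2,\dots\tag{4.3}$$

**Proof.** For complex $|\zeta|<1$, put $c_\zeta=f(x_0)+\zeta(c-f(x_0))/(2\alpha)$. Lemma 4.1 applies to $c_\zeta$, with $R/2$ in place of $\eta$. The iterates $x_n(\zeta)$ are holomorphic in $\zeta$. They converge uniformly to a holomorphic function $x^*(\zeta)$, and $\|x_n(\zeta)-x^*(\zeta)\|\leqslant u_n$.

Since $x^*(0)=x_0$, Schwarz's lemma gives $\|x^*(\zeta)-x_0\|\leqslant R|\zeta|$. So $x^*(\zeta)\in S(x_0,R)$ and $f(x^*(\zeta))=c_\zeta$. The root is unique, because $[x,y]$ is invertible for all $x,y\in S(x_0,R)$.

The error equation (2.5) is uniform for roots near $x_0$. By induction, $x_n(\zeta)-x^*(\zeta)=O(|\zeta|^{p^n})$ as $\zeta\to0$. Schwarz's lemma now gives $\|x_n(\zeta)-x^*(\zeta)\|\leqslant u_n|\zeta|^{p^n}$. Take $\zeta=2\alpha$. □

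**Remark.** Estimate (4.3) has the form of Kantorovich's bound $2^{-n}(2\alpha)^{2^n}/(K\beta)$ for Newton's method (see [12]). It needs no bounds on higher derivatives, and its constants do not depend on $N$. For $p=3$ it does not improve on the sharp cubic estimates. For $p\geqslant4$ it is of higher order than those in [13,15].

## 5. Numerical examples

**Example 5.1.** Let $N=2$ and

$$f(u,w)=\Big(\frac{u^2}{w},\ \frac{w^2}{u}\Big),\qquad u,w>0.$$

The Jacobian depends only on $s=u/w$, and (3.1) holds with

$$A(s)=\begin{pmatrix}2s&-s^2\\-s^{-2}&2s^{-1}\end{pmatrix},\qquad b=2\begin{pmatrix}1\\s^{-3}\end{pmatrix},\qquad m=\tfrac13\,(s^{-1},\,-s^2).$$

Here $mb=0$ and $mb'=2s^{-2}$. So both methods have order $4=N+2$ at every root. By Theorem 3.2, no polynomial system in two or three unknowns has this generic order.

At $x^*=c=(1,1)$, the leading term in (2.5) is $\frac13(e_1-e_2)^4(1,1)$, where $e_1$ and $e_2$ are the components of $e$. For $x_0=(s,1)$ we get $y_0=(\sigma,\omega)$, with $\sigma=(s^3+2)/(3s)$ and $\omega=(2s^3+1)/(3s^2)$. One step of (1.3) gives exactly

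$$x_1-x^*=\frac{(s-1)^4}{3s^2}\begin{pmatrix}\sigma\\\omega\end{pmatrix}-\frac{(s-1)^6(s+1)^2}{9s^4}A(s)^{-1}\begin{pmatrix}1/\omega\\1/\sigma\end{pmatrix}.$$

Table 1 lists values of this expression. The last column approaches the predicted constant $1/3$.

Table 1. One step of (1.3) in Example 5.1

| $x_0$ | $\lVert x_0-x^*\rVert_\infty$ | $\lVert x_1-x^*\rVert_\infty$ | $\lVert x_1-x^*\rVert_\infty/\lVert x_0-x^*\rVert_\infty^4$ |
|---|---|---|---|
| $(1.1,\,1)$ | $10^{-1}$ | $2.747\cdot10^{-5}$ | $0.2747$ |
| $(1.01,\,1)$ | $10^{-2}$ | $3.268\cdot10^{-9}$ | $0.3268$ |
| $(1.001,\,1)$ | $10^{-3}$ | $3.327\cdot10^{-13}$ | $0.3327$ |

**Example 5.2.** A polynomial system of generic order four needs at least four unknowns. Taking $k=1$ in (3.7) gives

$$f(t,u_1,u_2,w)=\Big(t,\ u_1+\frac{t^2}2,\ u_2+\frac{t^3}6,\ w+tu_2-\frac{t^2u_1}2\Big).$$

If the first component of $x_0-x^*$ is $\delta$, direct substitution in (1.3) gives $x_1-x^*=(0,0,0,\delta^4/12)$. This agrees with (2.5), where $\gamma=1/12$. The second step is then exact. This illustrates that our upper bounds concern the error equation, and not the speed of a particular sequence of iterates.

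## 6. Conclusions

On an analytic system of $N$ equations, the methods (1.3) and (1.4) share one generic order, which is given by (1.6). Unless both are locally exact, its possible values are precisely $3,\dots,N+2$. For systems analytic on the whole space, they are precisely $3,\dots,\max\{3,N\}$. A generic order above three forces a constant Jacobian determinant, and a finite one above $\max\{3,N\}$ forces a simple wave. For holomorphic systems, Kantorovich's conditions on a complex ball already yield an error estimate of the full generic order.
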